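\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\setlist{itemsep=0pt}
\setlist[enumerate]{label={\upshape(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\QQ}{\mathcal{Q}}
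\newcommand{\GG}{\mathfrak{G}}
\newcommand{\XS}{\mathsf{X}}
\newcommand{\WS}{\mathsf{W}}
\newcommand{\CS}{\mathsf{C}}
\newcommand{\DS}{\mathsf{D}}
\newcommand{\RS}{\mathsf{R}}
\newcommand{\TS}{\mathsf{T}}
\newcommand{\QS}{\mathsf{Q}}
\newcommand{\SO}{\mathsf{S}}
\newcommand{\HW}{\mathsf{H}_\omega}
\newcommand{\LW}{\mathsf{L}_\omega}
\newcommand{\AW}{\mathsf{A}_\omega}
\newcommand{\TW}{\mathsf{T}_\omega}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\emp}{\varnothing}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\cdom}{\overline{dom}}
\DeclareMathOperator{\cran}{\overline{ran}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cconv}{\overline{conv}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\spa}{span}

\begin{document}

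\title{Integral Resolvent Mixtures: Sharp Assumptions\\
and Exact Domain and Range Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
B\`ui and Combettes proved that the integral resolvent mixture of a
square-integrable family of maximally monotone operators is maximally
monotone when the squared norms of the linear operators integrate to
at most one, and they described its domain up to closure and
interior. We sharpen both the assumptions and the conclusions of this
theorem. Maximal monotonicity is characterized by two operator
inequalities, which require neither monotone components nor square
integrability. The interior formula is obtained under optimal moment
conditions. Our principal result determines all the families of
linear operators for which the domain and range formulas hold
exactly, without closure or interior. For scalar components, these
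families are the Riesz frames. Exactness is shown to entail a uniform
a priori bound, whose best constant is identified. We apply this
result to the solvability of relaxed systems of monotone inclusions.
\end{abstract}

\noindent\textbf{Keywords.} Br\'ezis--Haraux theorem, integral
resolvent mixture, monotone operator, resolvent expectation, Riesz
frame.

\section{Introduction}

When a model involves many monotone operators, each acting through
its own linear operator, it is useful to merge them into one monotone
operator with an explicit resolvent. The resolvent average
\cite{Bart16} does this for finitely many operators on a single
space, and resolvent compositions \cite{Comb23} bring in linear
operators. For families $(\AW)_{\omega\in\Omega}$ and
$(\LW)_{\omega\in\Omega}$ indexed by a measure space, B\`ui and
Combettes \cite{Bui23} defined the integral resolvent mixture and
comixture
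\begin{equation}
\label{e:WC}
\WS=\Bigl(\int_\Omega\LW^*\circ J_{\AW}\circ\LW\,d\mu\Bigr)^{-1}-\Id,
\qquad
\CS=\Bigl(\Bigl(\int_\Omega\LW^*\circ J_{\AW^{-1}}\circ\LW\,d\mu
\Bigr)^{-1}-\Id\Bigr)^{-1}.
\end{equation}
Their main theorem \cite[Theorem~3.5]{Bui23} assumes that every $\AW$
is maximally monotone, that $\omega\mapsto J_{\AW}0$ is square
integrable, and that
\begin{equation}
\label{e:trace}
0<\int_\Omega\norm{\LW}^2d\mu\leq 1.
\end{equation}
It asserts that $\WS$ and $\CS$ are maximally monotone, describes the
closures and the interiors of $\dom\WS$ and $\ran\CS$, and shows that
$\CS$ inherits nonexpansiveness and cocoercivity. Later work has
dealt with parametrized compositions \cite{Corn24} and with the
proximal counterparts of these operations \cite{Comb24}. We ask which
of the above assumptions are needed, and when $\dom\WS$ and $\ran\CS$
themselves can be computed. We obtain three answers.
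\begin{itemize}
\item
We let the resolvents satisfy two-sided bounds which depend on
$\omega$ and do not imply that $\AW$ is monotone. A necessary and
sufficient condition is given for all the resulting mixtures to be
maximally monotone, together with formulas for their domains and
ranges (Theorem~\ref{t:1}). This contains
\cite[Theorem~3.5]{Bui23} and yields the best cocoercivity constant.
\item
The interior formulas of \cite{Bui23} involve selections of the
graphs in $L^2\times L^2$. We show that they hold with
$L^p\times L^q$ for all $p\in\left]1,2\right]$ and
$q\in\left]0,2\right]$, and that they fail at both endpoints $p=1$
and $q=0$ (Theorem~\ref{t:2} and Example~\ref{ex:2}).
\item
We characterize the families $(\LW)_{\omega\in\Omega}$ for which the
domain and range formulas are exact for all choices of the monotone
operators, and we prove that exactness is always accompanied by a
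uniform bound, with a sharp constant (Theorem~\ref{t:3}). This is our
principal result.
\end{itemize}

The first answer has a short proof and several precursors. For
square-integrable monotone families, the possibility of replacing
\eqref{e:trace} by a Bessel inequality is implicit in
\cite[Theorem~4.5]{Comb23}. Sufficient conditions for the resolvent
composition of a nonmonotone operator to be monotone are given in
\cite[Section~4]{Corn24}, and finite averages with unequal
cocoercivity constants are treated in \cite{Bart16}. The approximate
range formulas rest on the method of Br\'ezis and Haraux
\cite{Brez76}; see also \cite{Bui25}. Exact formulas are known to
fail for resolvent averages \cite[Section~2.3]{Bart16} and to hold
for finitely many scalar operators, by the existence theory for
monotone networks of Minty \cite{Mint60} and Rockafellar
\cite{Rock84}. The closest linear result is due to Antezana, Corach,
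Ruiz, and Stojanoff \cite{Ante05}, who characterized Riesz frames by
the uniform boundedness of weighted projections. In
Theorem~\ref{t:3} no uniformity is assumed, and the main task is to
derive it from the mere existence of solutions.

Section~\ref{sec:2} collects preliminaries. Sections~\ref{sec:3},
\ref{sec:4}, and \ref{sec:5} contain the three results, in the above
order. Section~\ref{sec:6} gives the application to systems of
inclusions.

\section{Notation and background}
\label{sec:2}

Hilbert spaces are real, and our terminology is that of
\cite{Livre1}. The indicator, support, and distance functions of a
set $D$ are $\iota_D$, $\sigma_D$, and $d_D$, and $\core D$ is its
algebraic interior. The closed unit ball is $\BB$, and
$\preccurlyeq$ is the usual order on self-adjoint operators.

The following facts from \cite[Chapters~20--23]{Livre1} are used
freely. The resolvent $J_A=(\Id+A)^{-1}$ of a set-valued operator $A$
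satisfies $\ran J_A=\dom A$ and $J_{A^{-1}}=\Id-J_A$. It is firmly
nonexpansive and everywhere defined if and only if $A$ is maximally
monotone. In that case, $\cdom A$ and $\cran A$ are convex, the graph
of $A$ is sequentially weakly--strongly closed, and $A$ is surjective
if it is strongly monotone. An everywhere defined continuous monotone
operator is maximally monotone.

\begin{definition}
Let $H$ be a Hilbert space and let $\alpha\leq\beta$ be real numbers.
An operator $T\colon H\to H$ is \emph{of type $[\alpha,\beta]$} if
$T-\frac{\alpha+\beta}{2}\Id$ is
$\frac{\beta-\alpha}{2}$-Lipschitzian.
\end{definition}

This property persists when the interval is enlarged. It holds if and
only if $T-\alpha\Id$, or equivalently $\beta\Id-T$, is of type
$[0,\beta-\alpha]$. Type $[0,\beta]$ means that
\begin{equation}
\label{e:type}
(\forall x\in H)(\forall y\in H)\quad
\norm{Tx-Ty}^2\leq\beta\scal{x-y}{Tx-Ty}.
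\end{equation}
For $\rho>-1$, the operator $A-\rho\Id$ is maximally monotone if and
only if $J_A$ is of type $[0,1/(1+\rho)]$; see \cite{Baus21}. General
intervals are related to the semimonotone operators of \cite{Even23}.

The next lemma is a form of the argument of \cite{Brez76}.

\begin{lemma}
\label{l:1}
Let $T\colon H\to H$ be of type $[0,\beta]$ and set
$h_T\colon y\mapsto\sup_{x\in H}\scal{x}{y-Tx}$. Then:
\begin{enumerate}
\item\label{l:1i}
For every $z\in H$, $h_T(Tz)\leq\beta\norm{z}^2/4$.
\item\label{l:1ii}
For every $u\in H$, $\scal{u}{T(tu)}\uparrow\sigma_{\ran T}(u)$ as
$t\uparrow+\infty$. Moreover, $\cran T=\cdom h_T$.
\item\label{l:1iii}
If $\core\dom h_T\neq\emp$, then $\inte\ran T=\core\cran T$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:1i}: If $\beta=0$, then $T$ is constant. Otherwise, let
$x\in H$ and set $w=Tz-Tx$. By \eqref{e:type},
$\scal{x}{w}\leq\scal{z}{w}-\norm{w}^2/\beta\leq\beta\norm{z}^2/4$.

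\ref{l:1ii}: Since $T$ is monotone, $\scal{u}{T(tu)}$ increases to a
limit $s$, and \ref{l:1i} gives
$s\leq\sigma_{\ran T}(u)\leq\sigma_{\dom h_T}(u)$. For
$y\in\dom h_T$ and $t>0$, we have
$\scal{u}{y}\leq\scal{u}{T(tu)}+h_T(y)/t$. Hence the three numbers
coincide, and so do the closed convex sets $\cran T$ and $\cdom h_T$.

\ref{l:1iii}: The function $h_T$ is proper, lower semicontinuous, and
convex. By Baire's theorem, $\inte\dom h_T\neq\emp$ and $h_T$ is
continuous on this set. Let $y\in\inte\dom h_T$, and take $r>0$ and
$M$ such that $h_T\leq M$ on $y+r\BB$. Then
$r\norm{x}\leq M+\scal{x}{Tx-y}$ for every $x$. Since $T$ is
maximally monotone, for every $n\geq1$ there is $x_n$ with
$Tx_n+x_n/n=y$. We get $\norm{x_n}\leq M/r$ and $Tx_n\to y$, hence
$y\in\ran T$. Thus, by \ref{l:1ii},
$\core\cran T=\inte\dom h_T\subset\inte\ran T\subset\core\cran T$.
\end{proof}

The following setting is in force in the rest of the paper.

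\begin{assumption}
\label{a:1}
$(\Omega,\FF,\mu)$ is a complete $\sigma$-finite measure space, and:
\begin{enumerate}[label={\upshape[\Alph*]}]
\item
$((\HW)_{\omega\in\Omega},\GG)$ is a measurable field of Hilbert
spaces \cite[Section~II.1]{Dixm69}. That is, $\GG$ is a vector space
of sections with measurable norms, it contains every section whose
scalar products with all members of $\GG$ are measurable, and it
contains a sequence which is total in each $\HW$. The Hilbert space
of classes of square-integrable members of $\GG$ is $\HH$.
\item
$\XS\neq\{0\}$ is a separable Hilbert space, the operators
$\LW\colon\XS\to\HW$ are linear and bounded, and
$\omega\mapsto\LW x$ belongs to $\GG$ for every $x\in\XS$.
\end{enumerate}
\end{assumption}

The space $\GG$ is stable under pointwise limits and under
multiplication by measurable functions. A family of operators
$\TW\colon\HW\to\HW$ is \emph{measurable} if
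$\omega\mapsto\TW z(\omega)$ is in $\GG$ for every $z\in\GG$.

A mapping $g\colon\Omega\to\XS$ is \emph{weakly integrable} if
$\scal{u}{g(\cdot)}$ is integrable for every $u\in\XS$. It then has a
Pettis integral, and vector integrals are understood in this sense.
By Pettis's theorem \cite[Section~II.3]{Dies77}, if $\nu$ is a finite
measure with the same null sets as $\mu$, then
\begin{equation}
\label{e:pettis}
\Bigl\|\int_Eg\,d\mu\Bigr\|\to0\quad\text{as}\quad\nu(E)\to0.
\end{equation}
Given a measurable function $\varphi\colon\Omega\to\RR$, we set
$\GG_\varphi=\{z\in\GG\mid\int_\Omega|\varphi|\,\norm{z}^2d\mu
<+\infty\}$. We say that $\varphi$ is a \emph{weight} if
$\omega\mapsto\LW x$ is in $\GG_\varphi$ for every $x\in\XS$. In this
case, the operator
\begin{equation}
\SO_\varphi\colon\XS\to\XS\colon x\mapsto
\int_\Omega\varphi(\omega)\LW^*(\LW x)\,d\mu
\end{equation}
is everywhere defined and symmetric, and therefore bounded. For
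$E\in\FF$, we write $\SO_E=\SO_{1_E}$.

\section{Integral resolvent mixtures under sharp assumptions}
\label{sec:3}

\begin{definition}
\label{d:1}
Let $a$ and $b$ be measurable real functions on $\Omega$ with
$a\leq b$. A family of operators $\AW\colon\HW\to2^{\HW}$ is
\emph{$(a,b)$-admissible} if:
\begin{enumerate}[label={\upshape[\Alph*]}]
\item
For every $\omega\in\Omega$, $J_{\AW}$ is an operator from $\HW$ to
$\HW$ of type $[a(\omega),b(\omega)]$.
\item
The family $(J_{\AW})_{\omega\in\Omega}$ is measurable.
\item\label{d:1c}
The mapping $\omega\mapsto\LW^*(J_{\AW}0)$ is weakly integrable.
\end{enumerate}
It is \emph{admissible} if it is $(0,1)$-admissible. The operators
$\WS$ and $\CS$ are given by \eqref{e:WC}, where each integral is
defined at the points at which its integrand is weakly integrable.
\end{definition}

Thus $J_\WS=\int_\Omega\LW^*\circ J_{\AW}\circ\LW\,d\mu$.
Condition~\ref{d:1c} says that $0\in\dom J_\WS$, so it is necessary
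for $\WS$ to be maximally monotone. The following proposition will be
applied to both $J_\WS$ and $\Id-J_\WS$.

\begin{proposition}
\label{p:1}
Let $\ell\geq0$ be a weight and let $(\TW)_{\omega\in\Omega}$ be a
measurable family such that each $\TW$ is of type $[0,\ell(\omega)]$
and $\omega\mapsto\LW^*(\TW0)$ is weakly integrable. Let
$\QS\succcurlyeq0$ be a bounded self-adjoint operator on $\XS$, and
set
\begin{equation}
\TS=\QS+\int_\Omega\LW^*\circ\TW\circ\LW\,d\mu,\qquad
\mathsf{G}=\ran\QS+\Bigl\{\int_\Omega\LW^*\bigl(\TW z(\omega)\bigr)
d\mu\Bigm|z\in\GG_\ell\Bigr\}.
\end{equation}
Then:
\begin{enumerate}
\item\label{p:1i}
All these integrals exist, and $\TS$ is of type
$[0,\norm{\QS+\SO_\ell}]$.
\item\label{p:1ii}
$\sigma_{\ran\TS}=\iota_{\ker\QS}+
\int_\Omega\sigma_{\ran\TW}\circ\LW\,d\mu$.
\item\label{p:1iii}
$\cran\TS=\overline{\mathsf{G}}$ and
$\inte\ran\TS=\core\conv\mathsf{G}$.
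\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:1i}: For $u\in\XS$ and $z\in\GG_\ell$, we have
$|\scal{\LW u}{\TW z(\omega)-\TW0}|\leq
\ell(\omega)\norm{\LW u}\,\norm{z(\omega)}$, and the right-hand side
is integrable. Hence the integrals exist. Next, let $x,y,u\in\XS$ and
set $w(\omega)=\TW(\LW x)-\TW(\LW y)$ and
$m(\omega)=\scal{\LW(x-y)}{w(\omega)}\geq0$. By \eqref{e:type},
$\norm{w}\leq\sqrt{\ell m}$. The Cauchy--Schwarz inequality yields
\begin{align}
\scal{u}{\TS x-\TS y}
&\leq\scal{u}{\QS u}^{1/2}\scal{x-y}{\QS(x-y)}^{1/2}
+\int_\Omega\sqrt{\ell}\,\norm{\LW u}\sqrt{m}\,d\mu\nonumber\\
&\leq\scal{u}{(\QS+\SO_\ell)u}^{1/2}\scal{x-y}{\TS x-\TS y}^{1/2}.
\end{align}
It remains to take the supremum over $u\in\BB$.

\ref{p:1ii}: Let $t\uparrow+\infty$ in
$\scal{u}{\TS(tu)}=t\scal{u}{\QS u}+
\int_\Omega\scal{\LW u}{\TW(t\LW u)}\,d\mu$, using
Lemma~\ref{l:1}\ref{l:1ii} and monotone convergence.

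\ref{p:1iii}: Let $y=\QS x_0+\int_\Omega\LW^*(\TW z(\omega))\,d\mu$,
where $x_0\in\XS$ and $z\in\GG_\ell$. For every $x\in\XS$, we have
$\scal{x}{\QS x_0-\QS x}\leq\scal{x_0}{\QS x_0}/4$. Applying
Lemma~\ref{l:1}\ref{l:1i} to each $\TW$ and integrating, we obtain
\begin{equation}
\label{e:h}
h_\TS(y)\leq\frac14\Bigl(\scal{x_0}{\QS x_0}
+\int_\Omega\ell\norm{z}^2d\mu\Bigr).
\end{equation}
Thus $\ran\TS\subset\mathsf{G}\subset\conv\mathsf{G}\subset
\dom h_\TS\subset\cran\TS$, which gives the first identity. The
second one is trivial if $\core\conv\mathsf{G}=\emp$, and it follows
from Lemma~\ref{l:1}\ref{l:1iii} otherwise.
\end{proof}

\begin{theorem}
\label{t:1}
Let $a$ and $b$ be measurable real functions on $\Omega$ with
$a\leq b$. Then:
\begin{enumerate}
\item\label{t:1i}
Let $\alpha\leq\beta$ be real numbers. The resolvent $J_\WS$ is
everywhere defined and of type $[\alpha,\beta]$ for every
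$(a,b)$-admissible family if and only if $a$ and $b$ are weights,
$\alpha\Id\preccurlyeq\SO_a$, and $\SO_b\preccurlyeq\beta\Id$.
\item\label{t:1ii}
$\WS$ is maximally monotone for every $(a,b)$-admissible family if
and only if
\begin{equation}
\label{e:ab}
\text{$a$ and $b$ are weights},\quad 0\preccurlyeq\SO_a,
\quad\text{and}\quad\SO_b\preccurlyeq\Id.
\end{equation}
\item\label{t:1iii}
Suppose that \eqref{e:ab} holds and that $(\AW)_{\omega\in\Omega}$ is
$(a,b)$-admissible. Let $(\mathsf{E},\QS,\TW)$ be either of the
triples
\begin{equation}
\bigl(\dom\WS,\ \SO_a,\ J_{\AW}-a(\omega)\Id\bigr),\qquad
\bigl(\ran\WS,\ \Id-\SO_b,\ b(\omega)\Id-J_{\AW}\bigr),
\end{equation}
and define $\mathsf{G}$ as in Proposition~\ref{p:1} with $\ell=b-a$.
Then
\begin{equation}
\sigma_{\mathsf{E}}=\iota_{\ker\QS}+
\int_\Omega\sigma_{\ran\TW}\circ\LW\,d\mu,\qquad
\overline{\mathsf{E}}=\overline{\mathsf{G}},\qquad
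\inte\mathsf{E}=\core\conv\mathsf{G}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:1i}: For sufficiency, apply Proposition~\ref{p:1}\ref{p:1i}
with $\ell=b-a$, $\QS=\SO_a-\alpha\Id$, and
$\TW=J_{\AW}-a(\omega)\Id$. Then $\TS=J_\WS-\alpha\Id$ and
$0\preccurlyeq\QS+\SO_\ell=\SO_b-\alpha\Id\preccurlyeq
(\beta-\alpha)\Id$. For necessity, let $\varphi\in\{a,b\}$. The
family defined by $J_{\AW}=\varphi(\omega)\Id$ is $(a,b)$-admissible.
Since $\dom J_\WS=\XS$, $\varphi$ is a weight. Since
$J_\WS=\SO_\varphi$ is of type $[\alpha,\beta]$, we get
$\alpha\Id\preccurlyeq\SO_\varphi\preccurlyeq\beta\Id$.

\ref{t:1ii}: Take $[\alpha,\beta]=[0,1]$ in \ref{t:1i}.

\ref{t:1iii}: In Proposition~\ref{p:1}, we have $\TS=J_\WS$ for the
first triple and $\TS=\Id-J_\WS$ for the second. In both cases,
$\ran\TS=\mathsf{E}$.
\end{proof}

\begin{example}
Let $\mu$ be a probability measure, let $\HW=\XS$, let $\GG$ consist
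of all measurable mappings, and let $\LW=\Id$. Then $\WS$ is the
resolvent expectation of \cite{Bui23}, and \eqref{e:ab} says that $a$
and $b$ are integrable with $\int_\Omega a\,d\mu\geq0$ and
$\int_\Omega b\,d\mu\leq1$. For instance, the types $[-1/2,1/2]$ and
$[1/2,3/2]$ may each occur with probability $1/2$, in which case none
of the operators $\AW$ need be monotone.
\end{example}

For maximally monotone components, $(a,b)=(0,1)$ and \eqref{e:ab}
becomes the Bessel inequality
\begin{equation}
\label{e:bessel}
(\forall x\in\XS)\quad\int_\Omega\norm{\LW x}^2d\mu\leq\norm{x}^2.
\end{equation}
Unlike \eqref{e:trace}, it holds for every discrete or continuous
Parseval frame. Given an admissible family, we set
\begin{equation}
\label{e:DR}
\DS=\Bigl\{\int_\Omega\LW^*\bigl(J_{\AW}z(\omega)\bigr)d\mu
\Bigm|z\in\HH\Bigr\},\qquad
\RS=\Bigl\{\int_\Omega\LW^*\bigl(J_{\AW^{-1}}z(\omega)\bigr)d\mu
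\Bigm|z\in\HH\Bigr\}.
\end{equation}
For sets $\mathsf{B}_\omega\subset\HW$, we write
$\int_\Omega\LW^*(\mathsf{B}_\omega)\,d\mu$ for the set of all
existing integrals $\int_\Omega\LW^*x(\omega)\,d\mu$, where
$x\in\GG$ and $x(\omega)\in\mathsf{B}_\omega$ a.e.

\begin{corollary}
\label{c:1}
Suppose that \eqref{e:bessel} holds and that
$(\AW)_{\omega\in\Omega}$ is admissible. Then:
\begin{enumerate}
\item\label{c:1i}
$\WS$ and $\CS$ are maximally monotone, and
$J_\CS=\Id-\SO_\Omega+J_\WS$.
\item\label{c:1ii}
$\cdom\WS=\overline{\int_\Omega\LW^*(\cdom\AW)\,d\mu}$ and
$\cran\CS=\overline{\int_\Omega\LW^*(\cran\AW)\,d\mu}$.
\item\label{c:1iii}
$\inte\dom\WS=\core\conv\DS$ and $\inte\ran\CS=\core\conv\RS$.
\item\label{c:1iv}
If every $\AW$ is nonexpansive and everywhere defined, so is $\CS$.
\item\label{c:1v}
Let $\tau\colon\Omega\to\left[0,+\infty\right[$ be measurable and
such that $\lambda=\norm{\SO_{1/(1+\tau)}}\in\left]0,1\right[$.
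Suppose that $\AW$ is $\tau(\omega)$-cocoercive whenever
$\tau(\omega)>0$. Then $\CS$ is $(1/\lambda-1)$-cocoercive, and no
larger constant is valid for all such families.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $J_{\AW^{-1}}0=-J_{\AW}0$, the family
$(\AW^{-1})_{\omega\in\Omega}$ is admissible. Its mixture is
$\CS^{-1}$.

\ref{c:1i} and \ref{c:1iii}: Apply Theorem~\ref{t:1} to both
families, and note that $J_{\CS^{-1}}=\SO_\Omega-J_\WS$.

\ref{c:1ii}: The set $\int_\Omega\LW^*(\cdom\AW)\,d\mu$ contains
$\dom\WS$. By Theorem~\ref{t:1}\ref{t:1iii}, each of its points $y$
satisfies $\scal{u}{y}\leq\int_\Omega\sigma_{\dom\AW}(\LW u)\,d\mu
=\sigma_{\dom\WS}(u)$ for all $u\in\XS$, and hence lies in the closed
convex set $\cdom\WS$. The second identity follows by inversion.

\ref{c:1iv}: A maximally monotone operator $A$ is nonexpansive and
everywhere defined if and only if $J_A-\Id/2$ is monotone. This
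follows from the identity
$2\scal{p+q}{p}-\norm{p+q}^2=\norm{p}^2-\norm{q}^2$, applied to
differences $(p,q)$ of points of the graph of $A$, and from the
surjectivity of a strongly monotone resolvent. It remains to note
that
$J_\CS-\Id/2=(\Id-\SO_\Omega)/2+
\int_\Omega\LW^*\circ(J_{\AW}-\Id/2)\circ\LW\,d\mu$.

\ref{c:1v}: The hypothesis says that $(\AW^{-1})_{\omega\in\Omega}$
is $(0,1/(1+\tau))$-admissible. For $\delta>0$, $\CS$ is
$\delta$-cocoercive if and only if $J_{\CS^{-1}}$ is of type
$[0,1/(1+\delta)]$. Both claims therefore follow from
Theorem~\ref{t:1}\ref{t:1i}.
\end{proof}

\begin{remark}
Corollary~\ref{c:1} contains \cite[Theorem~3.5]{Bui23}. Indeed,
\eqref{e:trace} implies \eqref{e:bessel}, and the families considered
there are the admissible ones for which $\omega\mapsto J_{\AW}0$ is
in $\HH$ (measurability extends from $\HH$ to $\GG$ by truncation).
Items (i)--(ix) of that theorem follow from \eqref{e:WC} and
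\ref{c:1i}, and items (x)--(xiv) follow from
\ref{c:1ii}--\ref{c:1iv}. Item (xv) follows from \ref{c:1v} since,
for constant $\tau$,
$\lambda\leq\int_\Omega\norm{\LW}^2d\mu/(1+\tau)$.
\end{remark}

\section{Interior formulas under optimal moment conditions}
\label{sec:4}

In the setting of \cite{Bui23}, $\DS$ is generated by the selections
$(x,x^*)\in\HH\times\HH$ of the graphs of the operators $\AW$. We
show that far less integrability suffices to certify that a point is
in $\dom\WS$. Since $\mu$ is $\sigma$-finite, a function $\theta$ as
below exists whenever \eqref{e:trace} holds.

\begin{theorem}
\label{t:2}
Suppose that \eqref{e:bessel} holds and that
$(\AW)_{\omega\in\Omega}$ is admissible. Let $\theta>0$ be a
square-integrable function such that $\norm{\LW}\leq\theta(\omega)$
for all $\omega$, and set $d\nu=\theta^2d\mu$. Let
$\Phi,\Psi\colon\left[0,+\infty\right[\to\left[0,+\infty\right[$ be
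nondecreasing and such that
\begin{equation}
\label{e:growth}
\Phi(t)/t\to+\infty\quad\text{and}\quad\Psi(t)\to+\infty
\quad\text{as}\quad t\to+\infty.
\end{equation}
Let $\DS_{\Phi,\Psi}$ be the set of points
$\int_\Omega\LW^*x(\omega)\,d\mu$, where $(x,x^*)\in\GG\times\GG$
satisfies $x^*(\omega)\in\AW x(\omega)$ a.e.\ and
\begin{equation}
m(x,x^*)=\int_\Omega\bigl(\Phi(\norm{x}/\theta)
+\Psi(\norm{x^*}/\theta)\bigr)d\nu<+\infty.
\end{equation}
Then $\inte\dom\WS=\core\conv(\DS\cup\DS_{\Phi,\Psi})$.
\end{theorem}
\begin{proof}
The integrals exist because $\nu$ is finite and
$\int_\Omega\norm{\LW^*x(\omega)}\,d\mu\leq
\int_\Omega(\norm{x}/\theta)\,d\nu<+\infty$. Set $h=h_{J_\WS}$ and
$\mathsf{K}=\conv(\DS\cup\DS_{\Phi,\Psi})$. By
Corollary~\ref{c:1}\ref{c:1ii},
$\dom\WS\subset\mathsf{K}\subset\cdom\WS$. We may therefore assume
that there is $y_0\in\core\mathsf{K}$ and, by
Lemma~\ref{l:1}\ref{l:1iii}, it is enough to show that $\dom h$
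contains a ball.

Let $\mathsf{K}_n$ be the union of $\{h\leq n\}$ and of the part of
$\DS_{\Phi,\Psi}$ generated by the pairs with $m(x,x^*)\leq n$. These
sets increase with $n$ and, by \eqref{e:h},
$\mathsf{K}\subset\bigcup_n\conv\mathsf{K}_n$. Hence
$\XS=\bigcup_{k,n\geq1}k(\cconv\mathsf{K}_n-y_0)$. Baire's theorem
provides $n$, $y\in\XS$, and $r>0$ such that
\begin{equation}
\label{e:ball}
y+2r\BB\subset\cconv\mathsf{K}_n.
\end{equation}
Let $(x,x^*)$ be one of the pairs which generate $\mathsf{K}_n$, let
$s$ and $t$ be large, and set
\begin{equation}
E=\bigl\{\max\{\norm{x},\norm{x^*}\}>t\theta\bigr\},\quad
z=1_{\Omega\setminus E}(x+x^*),\quad
p=\int_\Omega\LW^*\bigl(J_{\AW}z(\omega)\bigr)d\mu.
\end{equation}
Then $\nu(E)\leq n/\Phi(t)+n/\Psi(t)$, and \eqref{e:h} gives
$h(p)\leq t^2\nu(\Omega)$. Since $J_{\AW}z(\omega)=x(\omega)$ a.e.\
outside $E$,
\begin{equation}
\Bigl\|\int_\Omega\LW^*x(\omega)\,d\mu-p\Bigr\|
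\leq n\sup_{\xi\geq s}\frac{\xi}{\Phi(\xi)}+s\nu(E)
+\Bigl\|\int_E\LW^*(J_{\AW}0)\,d\mu\Bigr\|.
\end{equation}
By \eqref{e:growth} and \eqref{e:pettis}, we can fix $s$ and then
$t$, independently of $(x,x^*)$, so that the right-hand side is at
most $r$. Set $\mathsf{M}=\{h\leq n+t^2\nu(\Omega)\}$. Then
$\mathsf{K}_n\subset\mathsf{M}+r\BB$, and the latter set is closed
and convex. Thus \eqref{e:ball} yields
$y+2r\BB\subset\mathsf{M}+r\BB$. Comparing support functions, we
conclude that $y+r\BB\subset\mathsf{M}$.
\end{proof}

The analogous formula for $\inte\ran\CS$ follows by inversion. In the
setting of \cite{Bui23}, the choice $\Phi(t)=t^p$ and $\Psi(t)=t^q$,
with $1<p\leq2$ and $0<q\leq2$, gives $\DS\subset\DS_{\Phi,\Psi}$ and
hence $\inte\dom\WS=\inte\DS_{\Phi,\Psi}$. The case $p=q=2$ is
\cite[Theorem~3.5(xii)]{Bui23}. Neither condition in \eqref{e:growth}
can be dropped, even for resolvent expectations of linear relations.

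\begin{example}
\label{ex:2}
Let $\Omega=\{1,2,\ldots\}$, $\mu(\{k\})=2^{-k}$,
$\mathsf{H}_k=\XS=\ell^2$, $\mathsf{L}_k=\Id$, and $\theta=1$. Then
$\DS_{\Phi,\Psi}=\XS$ and $\inte\dom\WS=\emp$ in each of the
following cases:
\begin{enumerate}
\item\label{ex:2i}
$\Phi(t)=t$, $\Psi$ is arbitrary, and $\mathsf{A}_k$ is the normal
cone operator of $\RR u_k$, where $(u_k)_{k\geq1}$ is dense in the
unit sphere.
\item\label{ex:2ii}
$\Phi$ is arbitrary, $\Psi$ is bounded, and every $\mathsf{A}_k$ is
the same unbounded positive self-adjoint operator $\mathsf{A}$.
\end{enumerate}
\end{example}
\begin{proof}
Let $y\in\XS$.

\ref{ex:2i}: Starting from $y$, repeatedly subtract from the
remainder $y'$ a vector $\norm{y'}u_k$ within distance $\norm{y'}/2$
of it. This gives $y=\sum_kt_ku_k$ with $\sum_k|t_k|<+\infty$. Take
$x(k)=2^kt_ku_k$ and $x^*=0$ to get $y\in\DS_{\Phi,\Psi}$. However,
$\dom\WS$ is the range of the compact operator
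$\sum_k2^{-k}\proj_{\RR u_k}$.

\ref{ex:2ii}: Choose $y_k\in\dom\mathsf{A}$ with $y_0=0$ and
$\norm{y-y_k}\leq2^{-k}\norm{y}$. Set $x(k)=2^k(y_k-y_{k-1})$ and
$x^*(k)=\mathsf{A}x(k)$. Then $\norm{x(k)}\leq3\norm{y}$ and
$\sum_k2^{-k}x(k)=y$, so that $y\in\DS_{\Phi,\Psi}$. However,
$\WS=\mathsf{A}$.
\end{proof}

\section{Exact domain and range formulas}
\label{sec:5}

From now on, \eqref{e:bessel} is assumed. Thus
$L\colon\XS\to\HH\colon x\mapsto(\LW x)_{\omega\in\Omega}$ satisfies
$\norm{L}\leq1$. For $E\in\FF$, let $P_E$ be multiplication by $1_E$
and set $\HH_E=\ran P_E$, so that $\SO_E=L^*P_EL$. We always have
$\dom\WS\subset\DS$ and $\ran\CS\subset\RS$. Equality will be
governed by the following property.

\begin{definition}
\label{d:2}
Let $c>0$. The family $(\LW)_{\omega\in\Omega}$ is
\emph{$c$-regular} if there is an at most countable family
$(\Omega_k)_{k\in K}$ of disjoint atoms of $\mu$ such that:
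\begin{enumerate}[label={\upshape[\Alph*]}]
\item\label{d:2a}
$\LW=0$ a.e.\ outside $\bigcup_{k\in K}\Omega_k$, and
$\SO_{\Omega_k}\neq0$ for every $k\in K$.
\item\label{d:2b}
For every $E\in\FF$, $c\,\SO_E\preccurlyeq\SO_E^2$; that is, the
spectrum of $\SO_E$ misses $\left]0,c\right[$.
\item\label{d:2c}
For every $k\in K$, $\dim\HH_{\Omega_k}=1$ or
$\HH_{\Omega_k}\subset\ran L$.
\end{enumerate}
\end{definition}

If $\mu$ is a counting measure and $\mathsf{L}_k=\scal{\cdot}{e_k}$,
this means that every subfamily of $(e_k)$ is a frame for its closed
span with lower bound $c$. In other words, $(e_k)$ is a \emph{Riesz
frame} for its closed span \cite{Casa97}.

A set $B\subset\HH$ is \emph{decomposable} if it is nonempty and
$B=\{z\in\HH\mid z(\omega)\in\mathsf{B}_\omega\text{ a.e.}\}$, where
the sets $\mathsf{B}_\omega\subset\HW$ are nonempty, closed, and
convex, and their projectors form a measurable family. In this case
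$\proj_B$ acts pointwise, and translates of $B$ are decomposable.

On an atom, a measurable field of orthonormal bases
\cite[Section~II.1.4]{Dixm69} identifies almost all the spaces $\HW$
with a single space, in such a way that members of $\GG$ and
measurable families of continuous operators are a.e.\ constant. In
particular, given disjoint atoms $E_k$, every nonempty subset of
$\bigoplus_k\HH_{E_k}$ defined by separate closed convex constraints
on the components is decomposable.

The main step is a uniformity principle in $\ell^2(I)$, where $I$ is
at most countable. A \emph{box} is a nonempty subset of $\ell^2(I)$
obtained by confining each coordinate to a closed interval, possibly
unbounded. For a subspace $V$ and $E\subset I$, we set
$V[E]=\{v\in V\mid P_Ev=0\}$.

\begin{proposition}
\label{p:2}
Let $V$ be a vector subspace of $\ell^2(I)$ such that $V+B$ is closed
for every box $B$. Then there exists $\gamma>0$ such that, for every
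$E\subset I$,
\begin{equation}
\label{e:gap}
(\forall v\in V)\quad\norm{P_Ev}\geq\gamma\,d_{V[E]}(v)
\quad\text{and}\quad\norm{\proj_VP_Ev}\geq\gamma\norm{P_Ev}.
\end{equation}
\end{proposition}
\begin{proof}
Taking $B=\{0\}$, we see that $V$ is closed. For a fixed $E$, each of
the two inequalities in \eqref{e:gap} says that the spectrum of the
positive operator $\proj_VP_E|_V$ misses $\left]0,\gamma^2\right[$.
Let $\gamma_V(E)$ be the largest $\gamma\in[0,1]$ with this property,
and define $\gamma_{V^\perp}$ likewise. The number $\gamma_V(E)$ is
the sine of the Friedrichs angle between $V$ and
$\ell^2(I\setminus E)$. The Friedrichs angle between two closed
subspaces is positive if and only if their sum is closed, and it
equals the angle between their orthogonal complements \cite{Deut95}.
Hence
\begin{equation}
\label{e:dual}
(\forall E\subset I)\quad
\gamma_V(E)=\gamma_{V^\perp}(I\setminus E)>0.
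\end{equation}

\emph{Step 1: a local bound.}
Give $2^I$ its compact metrizable product topology. The mappings
$E\mapsto P_Ev$ are norm continuous. By the second inequality in
\eqref{e:gap}, the sets $\{\gamma_V\geq1/n\}$ are therefore closed,
and they cover $2^I$ by \eqref{e:dual}. By Baire's theorem, there is
a finite set $F\subset I$ such that $\gamma_V$ has a positive infimum
on at least one of the cylinders
\begin{equation}
\QQ(G)=\{E\subset I\mid E\cap F=G\},\quad\text{where}\quad G\subset F.
\end{equation}
The remaining steps carry this bound to the other cylinders.

\emph{Step 2: let $U\in\{V,V^\perp\}$, let $Y$ and $Z$ be disjoint
subsets of $I$, and suppose that $P_Y(U[Z])=\RR w$. Then $w$ has
finite support.}
Suppose not, and choose distinct indices $(i_n)_{n\geq1}$ in $Y$ with
$0<|w_{i_n}|\leq4^{-n}$.

If $U=V$, write $w=P_Yv$ with $v\in V[Z]$ and consider the box
\begin{equation}
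B=\{u\in\ell^2(I)\mid P_Zu=0\text{ and }
(\forall n\geq1)\;u_{i_n}/w_{i_n}\geq2^n\}.
\end{equation}
For $u\in V[Z]$, the ratio $u_{i_n}/w_{i_n}$ does not depend on $n$,
so $V\cap B=\emp$. On the other hand,
$d_B^2(tv)=\sum_nw_{i_n}^2\max\{2^n-t,0\}^2\to0$ as $t\to+\infty$.
Thus $0\in\overline{V+B}\setminus(V+B)$, a contradiction.

If $U=V^\perp$, then $U[Z]^\perp=V+\ell^2(Z)$, because this sum is
closed. Hence
\begin{equation}
\label{e:hyper}
\ell^2(Y)\cap\bigl(V+\ell^2(Z)\bigr)
=\{y\in\ell^2(Y)\mid\scal{y}{w}=0\}.
\end{equation}
Set $B=\{y\in\ell^2(Y)\mid(\forall n\geq1)\;
y_{i_n}w_{i_n}\leq|w_{i_n}|,\text{ and }y_i=0\text{ at all other
indices}\}$. The set $\Sigma=\{\scal{y}{w}\mid y\in B\}$ has the
finite supremum $\sum_n|w_{i_n}|$. This supremum is not attained,
since that would require $|y_{i_n}|=1$ for every $n$. By
\eqref{e:hyper},
$\ell^2(Y)\cap(V+\ell^2(Z)+B)=\{y\in\ell^2(Y)\mid
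\scal{y}{w}\in\Sigma\}$, which is not closed. As $\ell^2(Z)+B$ is a
box, this is again a contradiction.

\emph{Step 3: let $U\in\{V,V^\perp\}$ and $j\in G\subset F$. If
$\gamma_U\geq\gamma>0$ on $\QQ(G)$, then $\gamma_U$ has a positive
infimum on $\QQ'=\QQ(G\setminus\{j\})$.}
By hypothesis, for all $E\in\QQ'$ and $v\in U$, there is $u\in U$
such that
\begin{equation}
\label{e:lift}
u=v\text{ on }E\cup\{j\}\quad\text{and}\quad
\norm{u}\leq\gamma^{-1}\bigl(\norm{P_Ev}+|v_j|\bigr).
\end{equation}
For $E\in\QQ'$, set
$\delta(E)=\inf\{\norm{P_Ev}\mid v\in U,\;v_j=1\}\in[0,+\infty]$.
Call $v$ a \emph{witness} for $E$ if $v\in U[E]$ and $v_j=1$. We make
three observations.

(a) If $E_n\to E$ in $\QQ'$ and $\delta(E_n)\to0$, then $E$ has a
witness. Indeed, by \eqref{e:lift}, there is a bounded sequence
$(v^n)$ in $U$ with $v^n_j=1$ and $\norm{P_{E_n}v^n}\to0$. Any of its
weak cluster points is a witness for $E$. In particular, $E$ has a
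witness if and only if $\delta(E)=0$.

(b) If $E\in\QQ'$ has a witness, then it has one with finite support.
To see this, run through an enumeration of $I\setminus F$, adding the
current index to the set whenever the enlarged set still has a
witness. By (a), the resulting set $Z\supset E$ has a witness $v$. By
construction, $Z\cup\{i\}$ has none if $i\notin F\cup Z$. Set
$Y=\{j\}\cup(I\setminus(F\cup Z))$, let $u\in U[Z]$, and set
$u'=u-u_jv$. If $u'_i\neq0$ for some $i\in Y$, then $i\neq j$ and
$v-(v_i/u'_i)u'$ is a witness for $Z\cup\{i\}$, which is impossible.
Thus $P_Y(U[Z])=\RR P_Yv$. By Step~2, $P_Yv$ has finite support.
Since $P_Zv=0$ and $F$ is finite, so does $v$.

(c) There is $\eta>0$ such that $\delta$ takes no value in
$\left]0,\eta\right[$. Otherwise, by compactness, there would be sets
$E_n\to E$ in $\QQ'$ with $0<\delta(E_n)\to0$. By (a) and (b), $E$
would have a witness with finite support. For large $n$, it would
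also be a witness for $E_n$, and so $\delta(E_n)=0$.

Now let $E\in\QQ'$ and $v\in U$. If $\delta(E)\geq\eta$, then
$|v_j|\leq\norm{P_Ev}/\eta$. If $\delta(E)=0$, subtracting a multiple
of a witness makes $v_j=0$ and changes neither $P_Ev$ nor
$d_{U[E]}(v)$. In both cases, \eqref{e:lift} gives
$d_{U[E]}(v)\leq\gamma^{-1}(1+\eta^{-1})\norm{P_Ev}$, as required.

\emph{Step 4: conclusion.}
By Step~1 and repeated use of Step~3 with $U=V$, $\gamma_V$ has a
positive infimum on $\QQ(\emp)$. By \eqref{e:dual}, so does
$\gamma_{V^\perp}$ on $\QQ(F)$. Step~3 with $U=V^\perp$ extends this
to each of the finitely many cylinders $\QQ(G)$, hence to $2^I$. We
conclude by using \eqref{e:dual} once more.
\end{proof}

The converse direction uses the fact that a weighted least squares
solution is a convex combination of basic solutions \cite{BenT90}.

\begin{lemma}
\label{l:2}
Let $c>0$ and let $(e_i)_{i\in I}$ be an at most countable family in
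$\XS$ such that $\sum_i\scal{x}{e_i}^2\leq\norm{x}^2$ for every
$x\in\XS$. Suppose that every finite linearly independent subfamily
$(e_i)_{i\in\Lambda}$ satisfies
\begin{equation}
\label{e:riesz}
(\forall t\in\RR^\Lambda)\quad
\Bigl\|\sum_{i\in\Lambda}t_ie_i\Bigr\|^2\geq c\sum_{i\in\Lambda}t_i^2.
\end{equation}
Let $\zeta\in\ell^2(I)$ and, for every $i\in I$, let
$g_i\colon\RR\to\RR$ be nondecreasing and nonexpansive with
$g_i(\zeta_i)=0$. Then there is $x\in\XS$ such that
$\sum_ig_i(\scal{x}{e_i})e_i=0$ and $\norm{x}\leq\norm{\zeta}/\sqrt c$.
\end{lemma}
\begin{proof}
Since $|g_i(t)|\leq|t-\zeta_i|$, the operator
$G\colon y\mapsto\sum_ig_i(\scal{y}{e_i})e_i$ is well defined, and it
is nonexpansive. Let $(I_n)_{n\geq1}$ be finite sets increasing to
$I$, and set $\XS_n=\spa\{e_i\}_{i\in I_n}$ and
\begin{equation}
G_n\colon y\mapsto\sum_{i\in I_n}\Bigl(g_i(\scal{y}{e_i})
+\frac{\scal{y}{e_i}-\zeta_i}{n}\Bigr)e_i.
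\end{equation}
Then $G_n$ is continuous, monotone on $\XS$, and strongly monotone on
$\XS_n$. It therefore has a zero $x_n\in\XS_n$. Since $g_i$ is
nondecreasing and vanishes at $\zeta_i$, there are numbers $d_i>0$
such that $\sum_{i\in I_n}d_i(\scal{x_n}{e_i}-\zeta_i)e_i=0$. Solve
this linear system in an orthonormal basis of $\XS_n$. Cramer's rule
and the Cauchy--Binet formula give
\begin{equation}
x_n=\frac{\sum_\Lambda\pi_\Lambda x_\Lambda}{\sum_\Lambda\pi_\Lambda},
\quad\text{where}\quad
\pi_\Lambda=\bigl(\det(e_i)_{i\in\Lambda}\bigr)^2
\prod_{i\in\Lambda}d_i.
\end{equation}
Here $\Lambda$ ranges over the subsets of $I_n$ which index a basis
of $\XS_n$, and $x_\Lambda\in\XS_n$ is defined by
$\scal{x_\Lambda}{e_i}=\zeta_i$ for $i\in\Lambda$. Writing
$x_\Lambda=\sum_{i\in\Lambda}t_ie_i$, we get from \eqref{e:riesz}
that $\norm{x_\Lambda}^2=\sum_{i\in\Lambda}t_i\zeta_i\leq
\norm{x_\Lambda}\,\norm{\zeta}/\sqrt c$. Hence $(x_n)$ has a weak
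cluster point $x$ with $\norm{x}\leq\norm{\zeta}/\sqrt c$. For every
$y\in\XS$, we have $\scal{y-x_n}{G_ny}\geq0$ and $G_ny\to Gy$ in
norm, so $\scal{y-x}{Gy}\geq0$. Taking $y=x+tu$ with $u\in\XS$ and
letting $t\downarrow0$, we obtain $Gx=0$.
\end{proof}

We can now prove our principal result.

\begin{theorem}
\label{t:3}
Suppose that \eqref{e:bessel} holds. Then the following are
equivalent:
\begin{enumerate}
\item\label{t:3i}
$\dom\WS=\DS$ for every admissible family.
\item\label{t:3ii}
$\ran\CS=\RS$ for every admissible family.
\item\label{t:3iii}
$\ran L+B$ is closed for every decomposable set $B\subset\HH$.
\item\label{t:3iv}
$(\LW)_{\omega\in\Omega}$ is $c$-regular for some $c>0$.
\item\label{t:3v}
There is $\kappa>0$ such that, for every admissible family and every
$z\in\HH$, there exists $x\in\XS$ with
$J_\WS x=\int_\Omega\LW^*(J_{\AW}z(\omega))\,d\mu$ and
$\norm{x}\leq\kappa\norm{z}$.
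\end{enumerate}
Moreover, \ref{t:3v} holds with a given $\kappa$ if and only if
\ref{t:3iv} holds with $c=\kappa^{-2}$.
\end{theorem}
\begin{proof}
Set $V=\ran L$.

\ref{t:3v}$\Rightarrow$\ref{t:3i}: This is clear, as
$\dom\WS=\ran J_\WS\subset\DS$.

\ref{t:3i}$\Rightarrow$\ref{t:3ii}: Apply \ref{t:3i} to
$(\AW^{-1})_{\omega\in\Omega}$.

\ref{t:3ii}$\Rightarrow$\ref{t:3iii}: By translation, it suffices to
show that $0\in\overline{V+B}$ implies $V\cap B\neq\emp$. Let $\AW$
be the normal cone operator of $\mathsf{B}_\omega$. This family is
admissible since $\proj_B0\in\HH$, and any $z\in B$ shows that
$0\in\RS$. Hence $0\in\ran\CS=\ran J_{\CS^{-1}}$. But
$J_{\CS^{-1}}=L^*\circ(\Id-\proj_B)\circ L$ is the gradient of the
convex function $(d_B^2\circ L)/2$. This function therefore attains
its infimum, which is $0$.

\ref{t:3iii}$\Rightarrow$\ref{t:3iv}: The space $\Omega$ is the
disjoint union of at most countably many atoms and an atomless part.
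Let $(\Omega_k)_{k\in K}$ be those atoms for which
$\SO_{\Omega_k}\neq0$. We check the three conditions of
Definition~\ref{d:2}.

Suppose that \ref{d:2a} fails. Since $\XS$ is separable, there are
$x\in\XS$, $M>0$, and an atomless set $E$ of positive measure on
which $\LW x\neq0$ and $\norm{\LW}\leq M$. Choose $f\geq0$ which is
square integrable but not essentially bounded on $E$. Let $B$ be the
decomposable set defined by
\begin{equation}
\mathsf{B}_\omega=\{y\in\HW\mid\scal{y}{\LW x}\geq
f(\omega)\norm{\LW x}\}\ \text{ if }\omega\in E,\qquad
\mathsf{B}_\omega=\HW\ \text{ otherwise}.
\end{equation}
Then $d_B^2(tLx)=\int_E\max\{f-t\norm{\LW x},0\}^2d\mu\to0$ as
$t\to+\infty$. By \ref{t:3iii}, there is $x'\in\XS$ with $Lx'\in B$.
This forces $f\leq M\norm{x'}$ a.e.\ on $E$, a contradiction.

To prove \ref{d:2b}, choose an orthonormal basis
$(\varepsilon_i)_{i\in I_k}$ of each $\HH_{\Omega_k}$, and let $I$ be
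the disjoint union of the sets $I_k$. By \ref{d:2a},
$V\subset\bigoplus_k\HH_{\Omega_k}=\ell^2(I)$. Boxes are
decomposable, so Proposition~\ref{p:2} provides $\gamma>0$ for which
\eqref{e:gap} holds. Since $V$ is closed, there is $m>0$ such that
$\norm{L^*v}\geq m\norm{v}$ on $V$. For $E\in\FF$, $P_E$ acts on
$\ell^2(I)$ as a coordinate projector. Thus, for every $x\in\XS$,
\begin{equation}
\norm{\SO_Ex}^2=\norm{L^*\proj_VP_ELx}^2\geq
m^2\gamma^2\norm{P_ELx}^2=m^2\gamma^2\scal{x}{\SO_Ex}.
\end{equation}

To prove \ref{d:2c}, fix $k$ such that $I_k$ has at least two
elements. Let $\emp=Z_0\subset Z_1\subset\cdots$ exhaust
$I\setminus I_k$, with at most one index added at each stage. The
subspaces
\begin{equation}
M_n=P_{I_k}(V[Z_n])=\ell^2(I_k)\cap
\bigl(V+\ell^2(I\setminus(I_k\cup Z_n))\bigr)
\end{equation}
are closed by \ref{t:3iii}. Moreover, $M_0\neq\{0\}$ and $M_{n+1}$
has codimension at most $1$ in $M_n$. Suppose that
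$M_n\neq\ell^2(I_k)$ for some $n$, and take the first such $n$. Then
$M_n\neq\{0\}$, so there are unit vectors $p\in M_n$ and
$q\in\ell^2(I_k)\cap M_n^\perp$. The decomposable set
\begin{equation}
B=\bigl\{u\in\ell^2(I)\mid P_{Z_n}u=0\text{ and }
\scal{u}{q}\geq\exp(-\scal{u}{p})\bigr\}
\end{equation}
does not meet $V$. Yet, if $v\in V[Z_n]$ and $P_{I_k}v=p$, then
$tv+e^{-t}q\in B$ for every $t$, which contradicts \ref{t:3iii}.
Hence $M_n=\ell^2(I_k)$ for every $n$. Given $y\in\ell^2(I_k)$,
\eqref{e:gap} now yields vectors $v^n\in V$ which agree with $y$ on
$I_k\cup Z_n$ and satisfy $\norm{v^n}\leq\norm{y}/\gamma$. They
converge weakly to $y$, so $y\in V$.

\ref{t:3iv}$\Rightarrow$\ref{t:3v}, with $\kappa=1/\sqrt c$: Choose
$(\varepsilon_i)_{i\in I}$ as above and set $e_i=L^*\varepsilon_i$.
Call $\Omega_k$ \emph{free} if $\HH_{\Omega_k}\subset V$. Every
element of $\ker L^*=V^\perp$ vanishes on the free atoms, and each of
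the other atoms carries exactly one index $i$.

We first verify \eqref{e:riesz}. Let $(e_i)_{i\in\Lambda}$ be finite
and linearly independent, and let $E$ be the union of the atoms which
carry an index in $\Lambda$. An element of $\HH_E\cap\ker L^*$
vanishes on the free atoms, so it lies in
$\spa\{\varepsilon_i\}_{i\in\Lambda}$ and is zero by independence.
Hence $\ran(P_EL)$ is dense in $\HH_E$. By \ref{d:2b}, the inequality
$\norm{L^*w}^2\geq c\norm{w}^2$ holds on $\ran(P_EL)$, and thus on
$\HH_E$. This gives \eqref{e:riesz}.

Now fix an admissible family and $z\in\HH$. Define a firmly
nonexpansive operator $T\colon\HH\to\HH$ by
$(Tw)(\omega)=J_{\AW}w(\omega)-J_{\AW}z(\omega)$. We must solve
$L^*T(Lx)=0$. Set $\zeta_i=\scal{z}{\varepsilon_i}$ and
\begin{equation}
g_i(t)=
\begin{cases}
t-\zeta_i,&\text{if $i$ is carried by a free atom};\\
\scal{T(t\varepsilon_i)}{\varepsilon_i},&\text{otherwise}.
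\end{cases}
\end{equation}
Since $T$ acts pointwise and $Tz=0$, Lemma~\ref{l:2} applies. It
provides $x\in\XS$ such that $\norm{x}\leq\norm{z}/\sqrt c$ and
$w=\sum_ig_i(\scal{Lx}{\varepsilon_i})\varepsilon_i\in\ker L^*$. On a
free atom, we have $w=0$, hence $Lx=z$, and hence $T(Lx)=0=w$. On the
other atoms, $T(Lx)=w$ by the definition of $g_i$. In view of
\ref{d:2a}, $L^*T(Lx)=L^*w=0$.

It remains to show that \ref{t:3v} implies \ref{d:2b} with
$c=\kappa^{-2}$. Let $E\in\FF$ and $y\in\XS$, and apply \ref{t:3v}
with $J_{\AW}=1_E(\omega)\Id$ and $z=P_ELy$. We get $x$ such that
$\SO_Ex=\SO_Ey$ and $\norm{x}\leq\kappa\norm{z}$. Then
$\norm{z}^2=\scal{y}{\SO_Ey}=\scal{\SO_Ey}{x}\leq
\kappa\norm{\SO_Ey}\,\norm{z}$. Therefore
$\scal{y}{\SO_Ey}\leq\kappa^2\norm{\SO_Ey}^2$.
\end{proof}

In the setting of \cite{Bui23}, this tells us precisely when the
closures can be erased from \cite[Theorem~3.5(x)]{Bui23}.

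\begin{corollary}
Suppose that \eqref{e:trace} holds. Then the identity
\begin{equation}
\label{e:exact}
\dom\WS=\Bigl\{\int_\Omega\LW^*x(\omega)\,d\mu\Bigm|
x\in\HH\text{ and }x(\omega)\in\dom\AW\text{ a.e.}\Bigr\}
\end{equation}
holds for all admissible families such that $\omega\mapsto J_{\AW}0$
is in $\HH$ if and only if $(\LW)_{\omega\in\Omega}$ is $c$-regular
for some $c>0$. In this case, $K$ has at most $1/c$ elements.
\end{corollary}
\begin{proof}
For these families, $\DS$ lies between the two sides of
\eqref{e:exact}. They are also the only families used in the proof of
\ref{t:3i}$\Rightarrow$\ref{t:3ii}$\Rightarrow$\ref{t:3iii}, which
proves necessity. Conversely, $c$-regularity gives
$c\leq\norm{\SO_{\Omega_k}}\leq\int_{\Omega_k}\norm{\LW}^2d\mu$, so
$K$ has at most $1/c$ elements. Given $x$ as in \eqref{e:exact},
choose on each $\Omega_k$ a constant value of $z$ such that
$J_{\AW}z(\omega)=x(\omega)$ a.e., and set $z=0$ elsewhere. Then
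$z\in\HH$, and so $\int_\Omega\LW^*x(\omega)\,d\mu\in\DS=\dom\WS$.
\end{proof}

In general, a regular family splits into independent blocks of
bounded size. Thus every exact case is assembled from surjective
components and finite scalar systems of the kind studied in
\cite{Mint60,Rock84}. For scalar components, the next result is a
structure theorem for Riesz frames; compare
\cite[Problem~10.5]{Casa00}.

\begin{corollary}
Suppose that $(\LW)_{\omega\in\Omega}$ is $c$-regular. Then the atoms
$\Omega_k$ can be grouped into disjoint blocks $E_m$, each made of at
most $(1+c)/(2c^2)$ atoms, such that
$\ran L=\bigoplus_m\ran(P_{E_m}L)$ and every atom with
$\dim\HH_{\Omega_k}>1$ is a block by itself.
\end{corollary}
\begin{proof}
We may assume that $K\neq\emp$, so that $c\leq1$. Let each free atom
be a block. The other atoms correspond to vectors $e_i\in\BB$ which
satisfy \eqref{e:riesz}. Consider the linear matroid \cite{Oxle11} of
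a finite subfamily of them. If $\sum_{i\in\Gamma}t_ie_i=0$ is the
relation of a circuit $\Gamma$ and $|t_j|$ is its smallest
coefficient, then \eqref{e:riesz} gives
$t_j^2\geq\norm{t_je_j}^2\geq c(|\Gamma|-1)t_j^2$. Hence circuits
have at most $1+1/c$ elements. A cocircuit consists of the vectors
outside a hyperplane spanned by members of the subfamily. By
\eqref{e:riesz}, each of these vectors is at distance at least
$\sqrt c$ from the hyperplane. Applying \eqref{e:bessel} to a unit
normal in the span of the subfamily, we see that cocircuits have at
most $1/c$ elements.

A finite connected matroid with at least two elements, whose circuits
and cocircuits have at most $r$ and $r^*$ elements respectively, has
at most $rr^*/2$ elements \cite{Lemo01}. Declare two indices
equivalent if they are equal or lie on a common finite circuit; this
is an equivalence relation \cite[Section~4.1]{Oxle11}. Every finite
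subset of a class is contained in a finite connected subfamily. Hence
each class has at most $(1+c)/(2c^2)$ elements. Take the classes as
the remaining blocks.

Bases of the spans of distinct classes are jointly independent. Thus,
by \eqref{e:riesz} and $\norm{L}\leq1$, we have
$\norm{\sum_my_m}^2\geq c\sum_m\norm{y_m}^2$ for finite sums in which
$y_m$ is in the span of the $m$th class. Given $w\in\ker L^*$, apply
this to the partial sums of $\sum_mL^*P_{E_m}w=0$ to get
$P_{E_m}w\in\ker L^*$ for every $m$. Consequently, each $P_{E_m}$
leaves $(\ker L^*)^\perp$ invariant. This subspace is $\ran L$, which
is closed by Theorem~\ref{t:3}.
\end{proof}

\section{Solvability of relaxed systems of monotone inclusions}
\label{sec:6}

Let $\mathsf{V}\neq\{0\}$ be a closed vector subspace of $\XS$. The
system $0\in\AW(\LW x)$ a.e., with $x\in\mathsf{V}$, may be
inconsistent. By \cite[Proposition~5.3(v)]{Bui23}, the relaxation
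proposed there takes the following form once its scaling parameter is
absorbed into the operators $\AW$.

\begin{problem}
\label{prob:1}
Given an admissible family $(\AW)_{\omega\in\Omega}$, find
$x\in\mathsf{V}$ such that
\begin{equation}
\int_\Omega\LW^*\bigl(\LW x-J_{\AW}(\LW x)\bigr)d\mu
\in\mathsf{V}^\perp.
\end{equation}
\end{problem}

The convergence result \cite[Proposition~5.4]{Bui23} presupposes that
this problem has a solution. We can now say when it is enough for the
inclusions to be solvable separately.

\begin{proposition}
Suppose that \eqref{e:bessel} holds. Then the following are
equivalent:
\begin{enumerate}
\item\label{p:6i}
Problem~\ref{prob:1} has a solution for every admissible family for
which there exists $z\in\HH$ with $0\in\AW z(\omega)$ a.e.
\item\label{p:6ii}
The family $(\LW|_{\mathsf{V}})_{\omega\in\Omega}$ is $c$-regular for
some $c>0$.
\end{enumerate}
In this case, there is a solution of norm at most $\norm{z}/\sqrt c$.
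\end{proposition}
\begin{proof}
We use Theorem~\ref{t:3} with $\XS$ replaced by $\mathsf{V}$ and
$\LW$ by $\LW|_{\mathsf{V}}$, whose adjoint is
$\proj_{\mathsf{V}}\circ\LW^*$.

\ref{p:6ii}$\Rightarrow$\ref{p:6i}: We have $J_{\AW^{-1}}z(\omega)=0$
a.e. Hence Theorem~\ref{t:3}\ref{t:3v}, applied to
$(\AW^{-1})_{\omega\in\Omega}$, gives a solution and the bound.

\ref{p:6i}$\Rightarrow$\ref{p:6ii}: Let $B$ be decomposable and let
$\AW$ be the normal cone operator of $\mathsf{B}_\omega$. The
solutions to Problem~\ref{prob:1} are then the minimizers of
$d_B\circ L$ on $\mathsf{V}$. By \ref{p:6i}, such minimizers exist
for $B$ and for all its translates, so $L(\mathsf{V})+B$ is closed.
This is condition \ref{t:3iii} of Theorem~\ref{t:3}.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Ante05}
J. Antezana, G. Corach, M. Ruiz, and D. Stojanoff,
Weighted projections and Riesz frames,
\emph{Linear Algebra Appl.}, vol. 402, pp. 367--389, 2005.

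\bibitem{Bart16}
S. Bartz, H. H. Bauschke, S. M. Moffat, and X. Wang,
The resolvent average of monotone operators: Dominant and recessive
properties, \emph{SIAM J. Optim.}, vol. 26, pp. 602--634, 2016.

\bibitem{Livre1}
H. H. Bauschke and P. L. Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert
Spaces}, 2nd ed. Springer, New York, 2017.

\bibitem{Baus21}
H. H. Bauschke, W. M. Moursi, and X. Wang,
Generalized monotone operators and their averaged resolvents,
\emph{Math. Program.}, vol. 189, pp. 55--74, 2021.

\bibitem{BenT90}
A. Ben-Tal and M. Teboulle,
A geometric property of the least squares solution of linear
equations, \emph{Linear Algebra Appl.}, vol. 139, pp. 165--170, 1990.

\bibitem{Brez76}
H. Br\'ezis and A. Haraux,
Image d'une somme d'op\'erateurs monotones et applications,
\emph{Israel J. Math.}, vol. 23, pp. 165--186, 1976.

\bibitem{Bui25}
M. N. B\`ui, On a lemma by Br\'ezis and Haraux,
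arXiv:2501.11662, 2025.

\bibitem{Bui23}
M. N. B\`ui and P. L. Combettes,
Integral resolvent and proximal mixtures, arXiv:2311.04790, 2023.

\bibitem{Casa97}
P. G. Casazza,
Characterizing Hilbert space frames with the subframe property,
\emph{Illinois J. Math.}, vol. 41, pp. 648--666, 1997.

\bibitem{Casa00}
P. G. Casazza, The art of frame theory,
\emph{Taiwanese J. Math.}, vol. 4, pp. 129--201, 2000.

\bibitem{Comb23}
P. L. Combettes, Resolvent and proximal compositions,
\emph{Set-Valued Var. Anal.}, vol. 31, art. 22, 2023.

\bibitem{Comb24}
P. L. Combettes and D. J. Cornejo,
Variational analysis of proximal compositions and integral proximal
mixtures, arXiv:2408.07235, 2024.

\bibitem{Corn24}
D. J. Cornejo, Parametrized families of resolvent compositions,
arXiv:2410.01090, 2024.

\bibitem{Deut95}
F. Deutsch, The angle between subspaces of a Hilbert space, in:
\emph{Approximation Theory, Wavelets and Applications}
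(S. P. Singh, ed.), pp. 107--130. Kluwer, Dordrecht, 1995.

\bibitem{Dies77}
J. Diestel and J. J. Uhl, \emph{Vector Measures}.
AMS, Providence, RI, 1977.

\bibitem{Dixm69}
J. Dixmier, \emph{Les Alg\`ebres d'Op\'erateurs dans l'Espace
Hilbertien}, 2nd ed. Gauthier-Villars, Paris, 1969.

\bibitem{Even23}
B. Evens, P. Pas, P. Latafat, and P. Patrinos,
Convergence of the preconditioned proximal point method and
Douglas--Rachford splitting in the absence of monotonicity,
arXiv:2305.03605, 2023.

\bibitem{Lemo01}
M. Lemos and J. Oxley,
A sharp bound on the size of a connected matroid,
\emph{Trans. Amer. Math. Soc.}, vol. 353, pp. 4039--4056, 2001.

\bibitem{Mint60}
G. J. Minty, Monotone networks,
\emph{Proc. Roy. Soc. London Ser. A}, vol. 257, pp. 194--212, 1960.

\bibitem{Oxle11}
J. Oxley, \emph{Matroid Theory}, 2nd ed.
Oxford University Press, Oxford, 2011.

\bibitem{Rock84}
R. T. Rockafellar, \emph{Network Flows and Monotropic Optimization}.
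Wiley, New York, 1984.

\end{thebibliography}

\end{document}
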